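\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\mix}{mix}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\title{How Much Memory Does a Feedforward Graph Need to Mix?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal attention mask determines how many past tokens must be kept in memory during decoding. We call this number the \emph{cache size} of the underlying feedforward graph, and determine how it limits the \emph{mixing time} and \emph{minimax fidelity} of Vitvitskyi et al. We consider $n$-node graphs with all self-edges in which every prefix has a unique sink. For every fixed cache size $k$, the best possible mixing time is $\Theta(n^{1/\beta_k})$, where $\beta_1=1$ and $\beta_{k+1}=\beta_k+\beta_k/(1+\beta_k)$. The exponents $1,\frac23,\frac{10}{21},\frac{310}{861},\dots$ differ from the exponents $1/k$ that govern shortest paths. Matching the fidelity of the fully connected graph costs \emph{exactly one cache slot}: for fixed $k\geq2$, the optimum becomes $n^{1/\beta_{k-1}}$, up to logarithmic factors. Finally, the FS graph of Vitvitskyi et al.\ keeps $\Omega(n/\log n)$ tokens in memory. We show that $(1+o(1))\ln n/\ln\ln n$ tokens are necessary and sufficient to attain its mixing time bound, and that this can be done with indegree three and provably higher fidelity than the fully connected graph.
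\end{abstract}

\section{Introduction}

Autoregressive models process their input along a \emph{feedforward} graph, whose edges all point from earlier tokens to later ones. \citet{vit} proposed judging such a graph by its mixing time, which measures how quickly information reaches the last node, and by its minimax fidelity, which measures how much of each token survives repeated averaging. Their search for a graph that does well on both produced the \emph{FS graph}. Under an assumption on its outdegrees, they proved that it mixes in $O(\log^2n/\log\log n)$ steps. Its fidelity was evaluated numerically.

The FS graph is sparse, but decoding with it takes a lot of memory. A token can leave the key--value cache only after its last outgoing edge has been used. The FS graph joins successive blocks of about $n/\log n$ tokens by perfect matchings, so an entire block must be stored at once.

This leads to our question: \emph{how far can the memory be reduced before the two measures suffer?} The answer depends on the sequence
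\begin{equation}\label{eq:beta}
\beta_1=1,\qquad \beta_{k+1}=\beta_k+\frac{\beta_k}{1+\beta_k}.
\end{equation}
For graphs with all self-edges and a unique sink in every prefix, we prove the following (see Table~\ref{tab:main}).
\begin{itemize}
\item \textbf{Mixing time.} With a fixed number $k$ of cache slots, the optimal mixing time is $\Theta(n^{1/\beta_k})$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item \textbf{Fidelity.} For fixed $k\geq2$, requiring minimax fidelity at least $1/n$ changes the optimum to $n^{1/\beta_{k-1}}$, up to logarithmic factors. The same price is due for any inverse-polynomial fidelity below $1/n$ (Theorems~\ref{thm:fidlower} and~\ref{thm:fidupper}).
\item \textbf{The FS regime.} For fixed $\gamma>0$, mixing in $(\ln n)^{1+\gamma+o(1)}$ steps requires a cache of $(1+o(1))\ln n/(\gamma\ln\ln n)$ tokens. That many suffice, even with fidelity above $1/n$ (Theorem~\ref{thm:fs}). The bound for the FS graph corresponds to $\gamma=1$.
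\end{itemize}
The lower bounds allow arbitrary degrees, and evaluate the measures at the last node only. The constructions are explicit, have indegree at most three, and satisfy the same bounds whichever node is the sink.

\begin{table}[t]
\centering
\caption{Optimal exponent of $n$ among graphs with cache size $k$ and a unique sink in every prefix. The first row is a bound of a classical kind. The other two are the subject of this paper.}
\label{tab:main}
\medskip
\begin{tabular}{lccccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$ & $k=4$ & fixed $k\geq2$\\
\midrule
Distance to the sink & $1$ & $1/2$ & $1/3$ & $1/4$ & $1/k$\\
Mixing time & $1$ & $2/3$ & $10/21$ & $310/861$ & $1/\beta_k$\\
Mixing time with fidelity $\geq1/n$ & $1$ & $1$ & $2/3$ & $10/21$ & $1/\beta_{k-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Motivation}

Cache memory is one of the main reasons to use a sparse mask. Sliding windows \citep{longformer} and their streaming variants \citep{xiao} keep it bounded, and \citet{bhaskar} compare eviction methods by the entries they retain over time. \citet{haris} prove memory lower bounds for approximating attention outputs. We ask instead how well a mask with little memory can carry information across layers. The study of \citet{vit} uses indegree as its budget, and its multi-head extension \citep{borde} does not constrain memory either.

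The closest mathematical results concern \emph{shortest paths}. Cache size is the vertex separation of the given node ordering \citep{kinnersley}. Trade-offs of the form $kn^{1/k}$ between storage and depth are known for dynamic data structures \citep{bentley}, for checkpointing \citep{griewank}, and for trees and spanners on the line \citep{dinitz}. Our constructions borrow the nested layout of skip lists \citep{pugh}. In all of these settings the route can be chosen, whereas mixing time concerns a walker that picks its edges at random. \citet{vit} observed that extra edges can distract such a walker. Under a memory budget, we find that this effect changes the exponent. Shortcuts for random walks have also been studied as an algorithmic problem, with a budget on the number of added edges \citep{adriaens}.

\section{Theoretical Foundations}

A feedforward graph $\G$ has nodes $0,\dots,n-1$, edges $(a,b)$ with $a\leq b$, and sink $\tau=n-1$. We write $\G[u]$ for the \emph{prefix} induced on $0,\dots,u$. All self-edges are present, and they count towards degrees.

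\paragraph{Admissibility.} \citet{vit} ask that the sink be unique, and that any node be usable as a sink. Accordingly, we call $\G$ \emph{admissible} if every prefix has a unique sink. This holds exactly when all \emph{path edges} $(i,i+1)$ are present. An edge $(a,b)$ with $b\geq a+2$ is \emph{long}. To put graphs \emph{in series} is to place them one after another and join them by path edges.

\paragraph{Cache Size.} The cache size of $\G$ is
\[
\max_x\ \#\{v\leq x:\ v\text{ has an edge to a node after }x\}.
\]
It equals $1$ for the line graph and $n-1$ for the fully connected graph.

\paragraph{Mixing Time.} In each \emph{step}, the \emph{forward walk} follows a uniformly random outgoing edge. Let $\mathbf{W}$ be its transition matrix. The averaged mixing time $\mix(\G)$ is the least $t$ with $\frac1n\sum_i\|\mathbf{W}^t\mathbf{e}_i-\mathbf{e}_\tau\|_1<\frac14$. Equivalently, a walk from a uniformly random node has probability below $1/8$ of not being at $\tau$ after $t$ steps.

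A step that changes the node is a \emph{move}. Away from the sink, a move takes at most two steps in expectation. Let $F(\G)$ be the maximum, over $v\leq u$, of the expected number of moves that the forward walk on $\G[u]$ needs to get from $v$ to $u$. By Markov's inequality, every prefix mixes within $16F(\G)+1$ steps, even from the worst starting node.

\paragraph{Minimax Fidelity.} The \emph{backward walk} starts at $\tau$ and follows uniformly random incoming edges in reverse. Its transition matrix is the averaging operator $\boldsymbol{\Delta}$, and the minimax fidelity is
\[
\phi(\G)=\min_i\max_t\ (\boldsymbol{\Delta}^t)_{\tau i}.
\]
The fully connected graph has $\phi=1/n$, and the line graph has $\phi=\Theta(n^{-1/2})$ \citep{vit}.

\medskip
When $k$ is fixed, implied constants may depend on it. We set $\beta_0=0$. All increments of $(\beta_k)$ are at least $1/2$, so
\begin{equation}\label{eq:gap}
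\beta_k\geq1+\beta_{k-2}\qquad(k\geq2).
\end{equation}
The identity $k-\beta_k=\sum_{j=1}^{k-1}(1+\beta_j)^{-1}$ gives first $\beta_k=k-O(\log k)$, and then $\beta_k=k-\ln k+O(1)$.

\section{Mixing Time: The Cost of Distraction}

\subsection{Shortest Paths}

We start with the limit imposed by reachability alone. It is a version of the binomial trade-offs cited above, and we include a proof for our setting.

\begin{lemma}\label{lem:binom}
In any feedforward graph of cache size at most $k$, at most $\binom{t+k}{k}$ nodes have a path of length at most $t$ to $\tau$.
\end{lemma}
\begin{proof}
Let $U$ be the set of these nodes. Give each node of $U\setminus\{\tau\}$ a parent, namely an out-neighbour closer to $\tau$. For $1\leq i\leq t$, let $c_i(x)$ count the nodes $v\leq x$ at distance $i$ whose parent lies after $x$. These counts sum to at most $k$. When $x$ advances to a node of $U\setminus\{\tau\}$ at distance $i$, the count $c_i$ increases, and no other count except $c_{i+1}$ changes. Nodes outside $U$ change nothing. So $(c_1,\dots,c_t)$ increases lexicographically $|U|-1$ times, and it has only $\binom{t+k}{k}$ possible values.
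\end{proof}

For fixed $k$, the resulting distance bound $\Omega(n^{1/k})$ is attained by a skip list. Take $b=\lceil n^{1/k}\rceil$, and join consecutive multiples of $b^j$ for each $0\leq j<k$.

\subsection{Two Slots}\label{sec:two}

A skip list with two slots does not mix quickly. At each multiple of $b$, the walker takes the path edge with probability $1/2$, and must then cross a whole segment node by node. Admissibility forbids deleting that edge.

We can, however, make it unlikely. A stored node occupies one slot however many edges it sends. So let the first node of a segment of length $T$ send edges to the last $m$ nodes of the segment. Crossing now takes about $T/m+m$ moves on average: the first term is due to the path edge, and the second to walking out of the landing area. With $m=\sqrt T$, a walker crosses $\sqrt T$ segments in $O(T)$ moves. Hence $n=T^{3/2}$ nodes mix in time $O(n^{2/3})$.

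\subsection{Any Fixed Number of Slots}

Informally, suppose that $k$ slots let $T^\beta$ nodes mix in time $T$. A landing area that can be left in time $Z$ may then hold $Z^\beta$ nodes. With one more slot, a segment can be crossed in time $T/Z^\beta+Z$, which is smallest around $Z=T^{1/(1+\beta)}$. There is time to cross $T^{\beta/(1+\beta)}$ segments, and this gives the recursion~\eqref{eq:beta}. Our first theorem says that no use of the slots does better.

\begin{theorem}\label{thm:lower}
Fix $k\geq1$. Every admissible graph on $n\geq2$ nodes with cache size at most $k$ has mixing time $\Omega(n^{1/\beta_k})$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It must allow for long edges that cross, and for several slots being spent on the same segment.

\section{Minimax Fidelity: The Cost of One Slot}

The landing area of Section~\ref{sec:two} is very bad for fidelity. To enter the segment, the backward walk has to decline $m$ long edges in a row, which happens with probability $2^{-m}$. One could repair this by using an extra slot to let the backward walk bypass the landing nodes. The next theorem shows that a whole slot must indeed be given up.

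\begin{theorem}\label{thm:fidlower}
Fix $k\geq2$. There is a constant $C$ such that every admissible graph on $n\geq2$ nodes with cache size at most $k$ and $\phi(\G)\geq2^{-\Lambda}$, where $\Lambda\geq2$, satisfies
\[
\mix(\G)\geq n^{1/\beta_{k-1}}/\Lambda^{C}.
\]
\end{theorem}

We prove this in Appendix~\ref{app:fidlower}. Inverse-polynomial fidelity corresponds to $\Lambda=O(\log n)$. The theorem also shows that, for fixed $k\geq2$, every graph attaining the bound of Theorem~\ref{thm:lower} has fidelity at most $\exp(-n^{\Omega(1)})$.

\section{The Relay Graph Generator}

For real $T\geq1$, we define an admissible \emph{relay graph} $\R_k(T)$, together with a set of \emph{free} nodes which meet no long edge. The graph $\R_1(T)$ is a line graph on $\lceil T\rceil$ nodes, all of them free. To define $\R_{k+1}(T)$, put
\begin{equation}\label{eq:params}
\beta=\beta_k,\qquad Z=T^{1/(1+\beta)},\qquad m=Z^\beta=T/Z,\qquad q=\lceil\log_2m\rceil.
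\end{equation}
A \emph{stage} consists of four parts in series:
\begin{itemize}
\item a single node, the \textbf{hub};
\item a copy of $\R_k(T)$, the \textbf{body};
\item a line of $q$ nodes, the \textbf{gate};
\item a copy of $\R_k(Z)$, the \textbf{zone}.
\end{itemize}
The hub sends long edges to all gate nodes and to all free nodes of the zone. The graph $\R_{k+1}(T)$ consists of $\lceil m\rceil$ stages in series, and its free nodes are the free nodes of the bodies. The gates will matter only for fidelity.

\subsection{Analysing the Mixing Time of the Relay Graph}

\begin{theorem}\label{thm:upper}
Fix $k\geq1$. The graph $\R_k(T)$ has cache size at most $k$, indegree at most three, and $O(T^{\beta_k})$ nodes, of which at least $T^{\beta_k}$ are free. Moreover, $F(\R_k(T))=O(T)$. In particular, the first $n$ nodes of $\R_k(n^{1/\beta_k})$ form an admissible graph in which every prefix has mixing time $O(n^{1/\beta_k})$.
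\end{theorem}
\begin{proof}
The case $k=1$ is clear, and we pass from $k$ to $k+1$. A hub occupies one extra slot throughout its stage, and its long edges end at nodes that had none. This gives the bounds on cache size and indegree. A stage has $O(T^\beta)$ nodes and at least $T^\beta$ free ones, and $mT^\beta=T^{\beta_{k+1}}$. This gives the node counts.

No long edge leaves a body or a zone, so inside either the forward walk behaves as it does in the smaller graph. In any prefix, it therefore spends $O(T)$ expected moves in the stage of its starting node and in the stage of the sink. Every stage between these two is complete and is entered at its hub. The walk then enters the body with probability at most $1/m$, so the stage takes
\[
O(1+T/m+q+Z)=O(Z)
\]
expected moves. The total is $O(T+\lceil m\rceil Z)=O(T)$.
\end{proof}

\subsection{Restoring Fidelity}\label{sec:beads}

We now make long edges unlikely for the backward walk, while keeping them just as likely for the forward walk. Given a node $v$ with a long incoming edge and an integer $s\geq1$, replace $v$ by a \emph{bead} of consecutive nodes $v_0,\dots,v_s$. The bead contains the path edges and all edges $(v_0,v_i)$, and the long edge now ends at $v_1$. Starting from $v_s$, the backward walk uses this edge only if it declines to move to $v_0$ on $s$ consecutive moves. This has probability $2^{-s}$.

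Beads do not overlap, so a single extra slot serves every level of the recursion. With suitable bead lengths, we obtain the following.

\begin{theorem}\label{thm:fidupper}
Fix $k\geq2$. For all large $n$, there is an admissible graph on $n$ nodes with cache size at most $k$ and indegree at most three, in which every prefix has mixing time $O(n^{1/\beta_{k-1}}\log^4n)$ and minimax fidelity $\Omega(\sqrt{\log n}/n)$.
\end{theorem}

The proof is in Appendix~\ref{app:fidupper}. Here and below, bounds for a prefix are expressed in terms of the full length $n$.

\section{Matching the FS Graph}

Polylogarithmic mixing time requires a cache that grows with $n$. In this regime we use many levels of hubs, each with a small relay graph as its zone. Distraction and fidelity then affect only lower-order terms, and the bound of Lemma~\ref{lem:binom} is attained with its leading constant.

\begin{theorem}\label{thm:fs}
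Fix $\gamma>0$ and a function $t(n)=(\ln n)^{1+\gamma+o(1)}$. Put $K(n)=\ln n/(\gamma\ln\ln n)$.
\begin{enumerate}
\item Every feedforward graph on $n$ nodes with a unique sink and mixing time at most $t(n)$ has cache size at least $(1-o(1))K(n)$.
\item There are admissible graphs on $n$ nodes with indegree at most three and cache size $(1+o(1))K(n)$, in which every prefix has mixing time at most $t(n)$ and minimax fidelity $\omega(1/n)$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:fs}. Taking $t(n)=\ln^2n/\ln\ln n$ matches the mixing time bound of the FS graph, while the cache size falls from $\Omega(n/\log n)$ to $(1+o(1))\ln n/\ln\ln n$. The first part does not assume admissibility, so dropping that requirement would not improve the leading term.

\section{Conclusions}

For admissible graphs with a fixed cache size of at least two, short paths, fast mixing, and fast mixing with good fidelity have three different optimal exponents. In the polylogarithmic regime of Theorem~\ref{thm:fs}, all three need the same memory to first order.

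These results are asymptotic. They concern one mask shared by all layers, with the uniform weights that define the two measures, and we have not tested the graphs in trained models. It remains open to find the exact logarithmic factor between Theorems~\ref{thm:fidlower} and~\ref{thm:fidupper}, and to determine the exponents when each layer may use its own mask.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix an admissible graph. In this appendix and the next, we observe walks only when they move. For $v<\tau$, let $r(v)$ be the last out-neighbour of $v$, and let $m(v)$ be the number of its out-neighbours other than itself.

An \emph{interval} is a set of consecutive nodes that does not contain $\tau$. Its \emph{width} is
\[
\max_{x\in I}\ \#\{v\in I:\ v\leq x<r(v)\}.
\]
Width is at most the cache size, and does not increase on passing to a subinterval. Only the empty interval has width $0$. In an interval of width $1$, every node $v$ but the last has $r(v)=v+1$.

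For real $T\geq1$, the \emph{$T$-walk} is the forward walk that dies with probability $1/T$ before each move. A node $v\in I$ is \emph{$T$-good for $I$} if the $T$-walk from $v$ leaves $I$ alive with probability at least $1/2$. Such a node is also $T$-good for any subinterval containing it. Let $g_T(I)$ be the number of these nodes.

\subsection{The Induction Hypothesis}

Fix exponents $e_0=0$ and $1=e_1\leq e_2\leq\cdots$. We say that $(\mathrm{P}_k)$ holds with constant $A\geq1$ if, for every $T\geq1$ and every nonempty interval $I$ of width at most $k$, the $T$-walk from the first node of $I$ leaves $I$ alive with probability at most
\[
\exp\left(-\frac{g_T(I)-AT^{e_{k-1}}}{AT^{e_k}}\right).
\]
Increasing $A$ preserves this property. Property $(\mathrm{P}_1)$ holds with $A=1$, because the survival probability is then $(1-1/T)^{|I|}$.

Apply $(\mathrm{P}_k)$ to the part of $I$ that begins at its first good node, if there is one. This shows that the fraction above is at most $\ln2$. Since $1-e^{-x}\geq x/2$ on $[0,1]$, we get two consequences:
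\begin{align}
g_T(I)&\leq2AT^{e_k},\label{eq:count}\\
\Pr[\text{the $T$-walk from the first node dies in }I]&\geq\frac{g_T(I)-AT^{e_{k-1}}}{2AT^{e_k}}.\label{eq:cross}
\end{align}
Inequality~\eqref{eq:count} also holds trivially for $k=0$.

\begin{lemma}\label{lem:finish}
If $n\geq2$, the cache size is at most $k$, and $(\mathrm{P}_k)$ holds with constant $A$, then $n\leq6A(3\mix(\G))^{e_k}$.
\end{lemma}
\begin{proof}
Let $t=\mix(\G)\geq1$. By Markov's inequality, at least $n/2$ nodes reach $\tau$ within $t$ moves with probability at least $3/4$. From each of them, the $3t$-walk survives with probability at least $\frac34(1-\frac1{3t})^t\geq\frac12$. So~\eqref{eq:count}, applied to $[0,n-2]$, gives $n/2-1\leq2A(3t)^{e_k}$.
\end{proof}

\subsection{Cutting an Interval into Blocks}

From now on, let $k\geq2$, and assume $(\mathrm{P}_1),\dots,(\mathrm{P}_{k-1})$ with a common constant $A$. Fix $T\geq1$ and a nonempty interval $I=[a,z]$ of width at most $k$. Put
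\[
\beta=e_{k-1},\qquad Z=T^{1/(1+\beta)},\qquad M=18AZ^\beta.
\]
Set $x_{-1}=a-1$, $x_0=a$ and $x_{j+1}=\max\{r(v):a\leq v\leq x_j\}$, stopping at the first index $\nu$ with $x_\nu>z$. The sequence is strictly increasing. The \emph{blocks} $B_j=(x_j,x_{j+1}]\cap I$, for $-1\leq j<\nu$, partition $I$, and no edge from a node of $I$ jumps over a nonempty block to a later one.

For $j\geq0$, choose a \emph{leader} $\ell_j\in[a,x_j]$ with $r(\ell_j)=x_{j+1}$. It lies in $B_{j-1}$, since earlier nodes reach no further than $x_j$. The leader occupies a slot throughout $(x_j,x_{j+1})\cap I$, so that interval has width at most $k-1$. By~\eqref{eq:count}, every block satisfies
\begin{equation}\label{eq:block}
g_Y(B_j)\leq2AY^\beta+1\leq3AY^\beta\qquad\text{for all }Y\geq1.
\end{equation}
Let $g_j$ be the number of nodes of $B_j$ that are $T$-good for $I$. Then $g_j\leq3AT^\beta$.

Call $j$ \emph{inner} if $0\leq j\leq\nu-3$, so that $x_{j+2}\leq z$. For inner $j$, let $Q_j=B_{j-1}\cup B_j\cup B_{j+1}$. Let $\kappa_j$ be the minimum, over starting nodes in $B_{j-1}$, of the probability that the $T$-walk dies in $Q_j$.

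\begin{lemma}\label{lem:blocks}
Suppose that, for all $T$ and $I$ as above and all inner $j$,
\begin{equation}\label{eq:goal}
\kappa_j\geq\frac{g_j}{A'T^{e_k}}.
\end{equation}
Then $(\mathrm{P}_k)$ holds with constant $\max(3A',9A)$.
\end{lemma}
\begin{proof}
A surviving walk from $a$ visits $B_{j-1}$ for every inner $j$. Within each residue class of $j$ modulo $3$, the sets $Q_j$ are disjoint. By the strong Markov property, the survival probability is at most $\prod(1-\kappa_j)$ over any one class, and hence at most $\exp(-\frac13\sum_j\kappa_j)$. At most three blocks are not inner, so the inner $g_j$ sum to at least $g_T(I)-9AT^{e_{k-1}}$.
\end{proof}

Call a node $u$ \emph{heavy} if $m(u)\geq M$. Heavy nodes are costly, because there are too few good places for their edges to land.

\begin{lemma}\label{lem:heavy}
If $j$ is inner and $u\in B_{j-1}\cup B_j$ is heavy, then the $T$-walk from $u$ dies in $Q_j$ with probability at least $Z^{-\beta}/4$.
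\end{lemma}
\begin{proof}
All out-neighbours of $u$ lie in $Q_j$. By~\eqref{eq:block}, at most $9AZ^\beta\leq m(u)/2$ of them are $Z$-good for their own block. From any of the others, the $Z$-walk dies in that block with probability above $1/2$. For every integer $N\geq0$, the function $f(\theta)=1-(1-\theta)^N$ is concave on $[0,1]$ and vanishes at $0$. So $f(1/T)\geq(Z/T)f(1/Z)$. Averaging over trajectories, the $T$-walk from such a node dies in its block with probability at least $Z/(2T)=Z^{-\beta}/2$.
\end{proof}

\subsection{The Induction Step}

\begin{lemma}\label{lem:step}
If $e_k=\beta+\beta/(1+\beta)$ and $e_k\geq1+e_{k-2}$, then~\eqref{eq:goal} holds with $A'=72A^2$.
\end{lemma}
\begin{proof}
We always have $\kappa_j\geq1/T$, which suffices when $g_j\leq8AT^{e_{k-2}}$. So assume that $g_j>8AT^{e_{k-2}}$.

Let $y$ be the maximum of $x_j+1$ and the values $r(v)$ for $v\in[a,x_j]\setminus\{\ell_j\}$. If $(x_j,y)$ is nonempty, two earlier nodes of $I$ occupy slots throughout it. So it has width at most $k-2$. By~\eqref{eq:count}, the interval $[y,x_{j+1})$ contains at least $g_j-3AT^{e_{k-2}}>0$ nodes that are $T$-good for $I$.

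For $w\in(x_j,y]$, apply~\eqref{eq:cross} to $[w,x_{j+1})$, which has width at most $k-1$. The $T$-walk from $w$ dies in $B_j$ with probability at least
\[
\frac{g_j-4AT^{e_{k-2}}}{2AT^\beta}\geq\frac{g_j}{4AT^\beta}=:\xi.
\]
Note that $\xi\leq1$. A walk from $(\ell_j,x_j]$ either dies or enters $B_j$ at such a node $w$. So from every node of $(\ell_j,y]$, the probability of dying in $Q_j$ is at least $\xi$.

Next, consider a walk at $\ell_j$. If $\ell_j$ is heavy, Lemma~\ref{lem:heavy} gives a death probability of at least $Z^{-\beta}/4\geq\xi/M$. Otherwise, the path edge to $\ell_j+1\in(\ell_j,y]$ is chosen with probability at least $1/M$, and the death probability is again at least $\xi/M$.

By the choice of $y$, a walk from $B_{j-1}$ visits $[\ell_j,y]$ unless it dies first. Hence
\[
\kappa_j\geq\frac{\xi}{M}=\frac{g_j}{72A^2T^\beta Z^\beta}=\frac{g_j}{72A^2T^{e_k}}.\qedhere
\]
\end{proof}

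Now take $e_k=\beta_k$. By~\eqref{eq:beta} and~\eqref{eq:gap}, Lemmas~\ref{lem:blocks} and~\ref{lem:step} give $(\mathrm{P}_k)$ for every $k$, with a constant depending only on $k$. Lemma~\ref{lem:finish} then proves Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem~\ref{thm:fidlower}}\label{app:fidlower}

We keep the notation of Appendix~\ref{app:lower}. The assumption $\phi(\G)\geq2^{-\Lambda}$ is used only in the following lemma.

\begin{lemma}\label{lem:narrow}
If $J$ is an interval of width at most $1$, then at most $\Lambda+1$ of its nodes have an in-neighbour before $J$.
\end{lemma}
\begin{proof}
To visit the first node of $J$, the backward walk must enter at the last node and follow all path edges of $J$. At each node other than the first that has an in-neighbour before $J$, it does so with probability at most $1/2$. The probability of visiting the first node is at least $\phi(\G)$, so there are at most $\Lambda$ such nodes.
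\end{proof}

Take $e_0=0$, $e_1=1$, and $e_k=\beta_{k-1}$ for $k\geq2$. We show that $(\mathrm{P}_k)$ holds with a constant bounded by a power of $\Lambda$ whose exponent depends only on $k$. The theorem then follows from Lemma~\ref{lem:finish}. For $k\geq4$, the hypotheses of Lemma~\ref{lem:step} hold by~\eqref{eq:beta} and~\eqref{eq:gap}. It remains to prove~\eqref{eq:goal} for $k=2$ and $k=3$, with $A'$ polynomial in $A$ and $\Lambda$.

In both cases $\beta=1$, so $g_j\leq3AT$ and $M=18A\sqrt T$. Fix an inner $j$ and a starting node in $B_{j-1}$. Generate a \emph{route} by choosing a move independently at every node. The $T$-walk follows this route until it dies. Suppose that the route visits every node of $B_j$ with probability at least $\rho$. Let $N\leq g_j$ be the number of nodes of $B_j$ on the route that are $T$-good for $I$. Since $1-e^{-x}\geq x/(1+x)$, the probability of dying in $Q_j$ is at least
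\begin{equation}\label{eq:visits}
\E\big[1-e^{-N/T}\big]\geq\frac{\E N}{T+g_j}\geq\frac{\rho g_j}{4AT}.
\end{equation}

Fix $w\in B_j$, and call $u\in I$ a \emph{jumper} if $u<w<r(u)$. Jumpers lie in $B_{j-1}\cup B_j$, so their edges end in $I$. Since $w$ itself occupies a slot, there are at most $k-1$ jumpers. The route visits $w$ unless it moves from a jumper to a node after $w$.

If there are exactly $k-1$ jumpers, choose one with least $r(u)$ and call it \emph{tame}. All jumpers occupy slots throughout $(w,r(u))$, so this interval has width at most $1$. By Lemma~\ref{lem:narrow}, the tame jumper has at most $\Lambda+2$ out-neighbours after $w$. It also has its path edge, so its chosen move ends at or before $w$ with probability at least $1/(\Lambda+3)$. Whatever the number of jumpers, at most $k-2$ of them are not tame.

\paragraph{The case $k=2$.} Every jumper is tame, so~\eqref{eq:visits} applies with $\rho=1/(\Lambda+3)$. This gives~\eqref{eq:goal} with $e_2=1$.

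\paragraph{The case $k=3$.} For each $w$, at most one jumper $u^*$ is not tame. If it is absent or not heavy, the route visits $w$ with probability at least $1/((\Lambda+3)M)$. If it is heavy, the route visits $w$ or $u^*$ with probability at least $1/(\Lambda+3)$. So at least one of the following holds.
\begin{itemize}
\item Every $w\in B_j$ is visited with probability at least $1/(2(\Lambda+3)M)$. By~\eqref{eq:visits}, the death probability is at least $g_j/(144A^2(\Lambda+3)T^{3/2})$.
\item Some heavy node of $B_{j-1}\cup B_j$ is visited with probability at least $1/(2(\Lambda+3))$. By Lemma~\ref{lem:heavy}, the death probability is at least
\[
\frac{1}{8(\Lambda+3)\sqrt T}\geq\frac{g_j}{24A(\Lambda+3)T^{3/2}}.
\]
\end{itemize}
Either way,~\eqref{eq:goal} holds with $e_3=3/2$. \qed

\section{Proof of Theorem~\ref{thm:fidupper}}\label{app:fidupper}

\subsection{Labelled Graphs and Their Expansions}

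A \emph{labelled graph} is an admissible graph in which no node has two long incoming edges, and no node has both a long incoming and a long outgoing edge. Every node $v$ with a long incoming edge carries an integer label $s(v)\geq1$. All other nodes have $s(v)=0$. From $v$, the \emph{labelled walk} moves back along the long edge, if there is one, with probability $2^{-s(v)}$. Otherwise it moves to $v-1$.

The \emph{expansion} replaces each node $v$ by a bead $v_0,\dots,v_{s(v)}$, as in Section~\ref{sec:beads}. The backward walk on the expansion enters each new bead at its last node. When started at such a node, its sequence of beads is exactly the labelled walk.

\begin{lemma}\label{lem:expand}
Let $\Sk$ be a labelled graph with cache size at most $k$ and labels at most $s$, where $k,s\geq1$. Suppose that, for some $H\geq1$ and $p>0$, the labelled walk from any node $u$
\begin{enumerate}
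\item[(i)] reaches the first node in at most $H$ expected moves, and
\item[(ii)] visits each $v\leq u$ within $H$ moves with probability at least $2^{s(v)}p$.
\end{enumerate}
Let $\Sk^N$ consist of $N\geq2$ copies of $\Sk$ in series, and let $\G$ be its expansion. Let $\sigma$ be the standard deviation of the number of steps that the backward walk on $\G$ takes from the last node of one copy to the last node of the preceding copy.

Then $\G$ is admissible, has indegree at most three and cache size at most $k+1$, and satisfies $F(\G)=O(sF(\Sk^N))$. Moreover, $\sigma=O(sH)$, and every prefix of $\G$ has minimax fidelity
\[
\Omega\left(\frac{p}{sH+\sigma\sqrt N}\right).
\]
All implied constants are absolute.
\end{lemma}
\begin{proof}
Admissibility and the indegree bound are immediate.

\emph{Cache size.} After $v_0$, the cache holds $v_0$ and some earlier sources of long edges. These sources are all in the cache of $\Sk^N$ after $v-1$, so there are at most $k$. After $v_i$ with $i\geq1$, it holds at most $v_0$, $v_i$, and the sources of long edges passing over $v$. There are at most $k-1$ of the latter, since in $\Sk^N$ they share the cache with $v$.

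\emph{Forward walk.} In a prefix of $\G$, the sequence of beads visited is the forward walk on the corresponding prefix of $\Sk^N$, and each bead takes at most $s+1$ moves. The exception is a prefix ending at a node $v_0$ with $s(v)\geq1$. There the walk is that of the preceding prefix, followed by one more move.

\emph{Backward walk within a copy.} Let $y\leq x$ be nodes of one copy, in the beads of $v$ and $u$ respectively. If $u=v$, the walk from $x$ visits $y$ within $s$ moves with probability at least $2^{-s(v)}$, which is at least $p$ by (ii). If $u>v$, it reaches the last node of the bead of $u-1$ with probability at least $1/2$. From there it reaches the bead of $v$ within $H$ changes of bead with probability at least $2^{s(v)}p$, and then visits $y$ with probability at least $2^{-s(v)}$.

In both cases, $y$ is visited within $(s+1)(H+2)$ moves with probability at least $p/2$. Conditionally on the moves, each takes at most two expected steps. So $y$ is visited within $H'=4(s+1)(H+2)$ steps with probability at least $p/4$. If $x$ is the sink, some single time gives $y$ a weight of at least $p/(4H'+4)$.

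\emph{Backward walk across copies.} By (i), the number $X$ of steps needed to leave a copy other than the first has expectation at most $D=O(sH)$, from any starting node. By the Markov property, $\E X^2\leq2\E\sum_{0\leq i<X}(X-i)\leq2D^2$. Hence $\sigma=O(sH)$.

Now let $y$ lie in an earlier copy than the sink. The time of arrival at the last node of that copy is the sum of one exit time and fewer than $N$ independent crossing times. By the inequalities of Markov and Chebyshev, it lies in a fixed window of length $4D+4\sigma\sqrt N$ with probability at least $1/2$. With probability at least $p/8$, the walk therefore visits $y$ during a fixed window of length $O(sH+\sigma\sqrt N)$. Some time in that window gives the required weight.
\end{proof}

\subsection{Labelling the Relay Graph}

We label $\R_k(T)$ recursively, with the parameters~\eqref{eq:params}. Bodies and zones keep their labels, except that the free nodes of each zone receive the label $\lceil\log_2(2Z)\rceil$. Gate nodes receive the label $1$. Only hubs send long edges, and hubs receive none. So this is a labelled graph, with labels at most $\lceil\log_2(2T)\rceil$.

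\begin{lemma}\label{lem:labels}
For fixed $k$, the labelled graph $\R_k(T)$ satisfies (i) and (ii) with $H=O(T)$ and $p=\Omega(T^{1-\beta_k})$.
\end{lemma}
\begin{proof}
For $k=1$, take $H=T$ and $p=1$. We pass from $k$ to $k+1$, noting that $T^{1-\beta_{k+1}}=T^{1-\beta}/m\leq1/m$.

Inside a zone, the walk follows the labelled walk of $\R_k(Z)$, except that each move is diverted to the hub with probability at most $1/(2Z)$. So every trajectory of $O(Z)$ moves keeps at least a constant fraction of its probability. The walk passes through a whole gate with probability $2^{-q}$, which lies between $1/(2m)$ and $1/m$.

For (i), the starting stage takes $O(T)$ expected moves. Every earlier stage is entered at its last node, and takes $O(Z+q+T/m)=O(Z)$ expected moves. The total is $O(T)$.

For (ii), suppose first that $u$ lies in a later stage than $v$. By (i), the walk reaches the last node of the stage of $v$ within $O(T)$ moves with probability at least $1/2$. So we may assume that $u$ and $v$ share a stage. If $v$ is the hub, then $s(v)=0$ and the same argument applies.

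Suppose that $v$ lies in the zone, and had label $s'$ in $\R_k(Z)$. By induction, it is visited within $O(Z)$ moves with probability
\[
\Omega(2^{s'}Z^{1-\beta})=\Omega(2^{s'}Z/m)=\Omega(2^{s(v)}/m),
\]
because $2^{s(v)}\leq4Z\cdot2^{s'}$.

Finally, suppose that $v$ lies in the gate or the body. By (i) for $\R_k(Z)$, the walk crosses any remaining part of the zone undiverted, within $O(Z)$ moves, with probability $\Omega(1)$. It passes the necessary gate nodes with probability at least $1/(2m)$. This settles the case of a gate node. For a body node, induction contributes a further $O(T)$ moves and a factor $\Omega(2^{s(v)}T^{1-\beta})$.
\end{proof}

To prove Theorem~\ref{thm:fidupper}, put $\beta=\beta_{k-1}$, $N=\lceil\ln^3n\rceil$ and $T=(n/N)^{1/\beta}$. Apply Lemma~\ref{lem:expand} to $\Sk=\R_{k-1}(T)$, with $s=O(\log n)$. The resulting graph has cache size at most $k$ and at least $NT^\beta=n$ nodes. Keep the first $n$. By Theorem~\ref{thm:upper}, every prefix mixes in time $O(sNT)=O(n^{1/\beta}\log^4n)$. By Lemma~\ref{lem:labels}, every prefix has fidelity
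\[
\Omega\left(\frac{T^{1-\beta}}{sT\sqrt N}\right)=\Omega\left(\frac{\sqrt N}{sn}\right)=\Omega\left(\frac{\sqrt{\log n}}{n}\right).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:fs}}\label{app:fs}

\paragraph{Lower Bound.} If the mixing time is at most $t=\lceil t(n)\rceil$, then at least $7n/8$ nodes lie within distance $t$ of $\tau$. Fix $0<\delta<1$ and put $k=\lfloor(1-\delta)K(n)\rfloor$. Then
\[
\ln\binom{t+k}{k}\leq k\ln\big(e(1+t/k)\big)=(1-\delta+o(1))\ln n.
\]
By Lemma~\ref{lem:binom}, the cache size exceeds $k$ for large $n$.

\paragraph{Construction.} Fix an integer $d\geq1$ and put $\eta=1/\beta_d$. Constants below may depend on $d$ and $\gamma$. With a sufficiently large constant $C_0$, set
\[
b=\big\lceil(\ln n)^{\gamma/(1+2\eta)}\big\rceil,\qquad s=\lceil\log_2(C_0b\ln n)\rceil,\qquad N=s^32^s.
\]
Let $\Sk_0$ be a single node, and write $L_j$ for the number of nodes of $\Sk_j$. For $j\geq1$, put $b_j=b$ if $L_{j-1}\leq n/(Nb^2)$, and $b_j=2$ otherwise. The graph $\Sk_j$ consists of a hub, $b_j$ copies of $\Sk_{j-1}$, and a zone $\R_d((2b_j)^\eta)$, in series. The hub sends long edges to all free nodes of the zone. By Theorem~\ref{thm:upper}, the zone has $O(b_j)$ nodes, at least $2b_j$ of which are free, and the forward walk spends $O(b^\eta)$ expected moves in it.

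Stop at the first $h$ with $L_h\geq n/N$, and put $\Sk=\Sk_h$ and $L=L_h$. We have $b_jL_{j-1}\leq L_j=O(b_jL_{j-1})$. So at most $\ln n/\ln b$ levels have $b_j=b$, and these satisfy $L_j=O(n/(Nb))$. There are $O(\log b)$ other levels. Since the $L_j$ grow geometrically,
\begin{equation}\label{eq:sizes}
h\leq(1+2\eta+o(1))K(n),\qquad L=\Theta(n/N),\qquad\sum_{j=1}^hb_jL_j=O(L).
\end{equation}
Give every node with a long incoming edge the label $s$, and let $\G$ be the expansion of $\Sk^N$, restricted to its first $n$ nodes. Each level adds one slot, so $\G$ has cache size at most $h+d+1$.

\paragraph{Mixing Time.} Let $c_j$ be the expected number of moves needed to cross and leave a complete copy of $\Sk_j$ from its first node. The hub's path edge is taken with probability at most $1/(2b_j)$. Hence $c_j\leq c_{j-1}/2+O(b^\eta)$, and $c_j=O(b^\eta)$ uniformly in $j$.

Let $U_j$ be the largest expected number of moves from a node of $\Sk_j$ to its last node. Let $V_j$ be the largest expected number of moves from its first node to the sink of one of its prefixes. Each of these walks meets at most one copy of $\Sk_{j-1}$ without crossing it completely. So $U_j\leq U_{j-1}+O(b^{1+\eta})$ and $V_j\leq V_{j-1}+O(b^{1+\eta})$. A walk between arbitrary nodes either stays in one copy, or meets at most two copies incompletely. Thus
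\[
F(\Sk_j)\leq\max\big\{F(\Sk_{j-1}),\ U_{j-1}+V_{j-1}+O(b^{1+\eta})\big\}.
\]
It follows that $F(\Sk^N)=O(hb^{1+\eta}+Nb^\eta)$. The expansion costs a further factor $O(s)$, so every prefix of $\G$ mixes in time
\[
O(s^4b^{1+\eta}\ln n)=(\ln n)^{1+\gamma(1+\eta)/(1+2\eta)+o(1)}.
\]
This is below $t(n)$ for large $n$.

\paragraph{Fidelity.} A long edge passing over a node $v$ either starts at the hub of one of the at most $h$ copies of $\Sk_1,\dots,\Sk_h$ containing $v$, or lies within a copy of $\R_d$ containing $v$. There are $O(hb)$ such edges, which is at most $2^{s-1}$ if $C_0$ is large enough. The labelled walk uses each with probability at most $2^{-s}$. So from any later node it visits $v$ with probability at least $1/2$, and Lemma~\ref{lem:expand} applies with $H=L$ and $p=2^{-s-1}$.

To bound $\sigma$, we use the Efron--Stein inequality \citep{steele}. It states that if $X$ is a square-integrable function of independent variables, and $X^{(v)}$ is obtained by resampling the variable indexed by $v$, then $\operatorname{Var}X\leq\frac12\sum_v\E(X-X^{(v)})^2$.

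For each bead of one copy of $\Sk$, independently sample the trajectory of the backward walk from its last node until it exits. These trajectories determine the crossing time $X$. Conditionally on all exits, each trajectory's duration has second moment $O(s^2)$. If resampling the bead of $v$ leaves its exit unchanged, then $X$ changes by at most the sum of its old and new durations.

The exit can change only if $v$ lies in the zone of a copy of some $\Sk_j$, and it does so with probability at most $2^{1-s}$. No long edge enters that copy from outside, so the old and new routes agree outside it. The change in $X$ then has conditional second moment $O(s^2L_j^2)$. There are $O(b_jL/L_j)$ such nodes at level $j$. Using~\eqref{eq:sizes} and $L\geq2^s$, we get
\[
\sigma^2=O\Big(s^2L+s^22^{-s}L\sum_jb_jL_j\Big)=O(s^22^{-s}L^2).
\]
Hence $sH+\sigma\sqrt N=O(s^{5/2}L)$, and every prefix of $\G$ has fidelity
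\[
\Omega\left(\frac{2^{-s}}{s^{5/2}L}\right)=\Omega\left(\frac{2^{-s}N}{s^{5/2}n}\right)=\Omega\left(\frac{\sqrt s}{n}\right).
\]

For each fixed $d$ and all sufficiently large $n$, we now have cache size at most $(1+3/\beta_d)K(n)$, with mixing time at most $t(n)$ and fidelity at least $d/n$ in every prefix. Since $\beta_d\to\infty$, letting $d$ grow sufficiently slowly with $n$ completes the proof. \qed

\end{document}
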